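\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,url}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eff}{\mathrm{eff}}

\title{The Optimality of Split Federated Learning:\\ A Min-Cut Law for Uplink and Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In split federated learning (SFL), a client uploads one aggregate for the front block of a model and one activation vector per sample for the rest. We ask whether any other protocol can be cheaper. We allow arbitrary interaction, a free downlink and unlimited computation. Performance is the fraction of centralized statistical efficiency that is retained, locally around given weights and in the worst case over tasks. Suppose that each client has $t$ samples, uploads $b$ bits, and makes $\kappa$ passes with $S$ bits of storage. For every model that is polynomial in its input, and every weight vector with a decision boundary, we prove that the optimal efficiency is $\min\{1,m/r(tm/b)\}$ up to logarithmic factors. Here $m=\min\{b,\kappa S\}$, and $r(k)$ is the dimension of the set of $k$-sample gradients. A split protocol attains this value, and the converse holds for every analytic architecture. We then prove a min-cut theorem. For fully connected softplus, GELU and SiLU networks of any depth, at almost all weights, $r(t)$ is within an absolute constant of the minimum over cut layers of the client-side parameter count plus $t$ times the cut width. The resulting law also holds for ReLU networks, in the worst case over weights. The usual cost formula of SFL is therefore a limit on all protocols.
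\end{abstract}

\section{Introduction}
\noindent
A device can help to train a large model in two basic ways. In federated learning (FL) \cite{mcmahan}, it summarizes all of its samples in one vector as long as the model. In split learning \cite{vepakomma}, it sends a short vector for each sample. SFL \cite{thapa} treats the layers before a chosen cut in the first way and the remaining layers in the second.

Pervej and Molisch \cite{pervej} study a hierarchical version for wireless devices with little storage and bandwidth. Their edge server (ES) holds the labels, and their random classifier stays frozen. In their Remark~1 they count the traffic of the scheme. For one pass over $t$ samples, it is of order
\begin{equation}\label{eq:cost}
(\text{client-side parameters})+t\cdot(\text{cut width})
\end{equation}
words, which they compare with the cost of FL. Their Remark~2 leaves the cut to be chosen according to the available resources.

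Such a count compares two designs. It does not tell us what the resources permit. A client might instead compress its samples jointly, distill them into a few synthetic ones, sketch its gradient, or answer adaptive questions from an ES that already knows the labels. We prove that in the worst case none of these can improve substantially on \eqref{eq:cost} at the best cut that the client can store.

\subsection{State of the Art}
\noindent
Singh \textit{et al.} \cite{singh} compare the traffic of split learning and FL. Lin \textit{et al.} \cite{lin} optimize the cut within a fixed protocol, and \cite{cutgen} studies how the cut affects generalization. These works concern specified algorithms.

Lower bounds for all protocols are known for particular statistical models. They include Gaussian means and linear regression \cite{zhang,braverman}, discrete distributions with several samples per user \cite{acharya}, and nonparametric smoothness classes \cite{zhu,yuan}. Barnes \textit{et al.} \cite{bho,bo} bound the Fisher information of a transcript through the tails of the score. Applied to a block of $t$ samples, their sub-Gaussian bound multiplies the single-sample constant by $t$, so it does not detect a cost that grows with $t$. For data divided by features, Hadar \textit{et al.} \cite{hadar} treat correlation estimation, and Auddy \textit{et al.} \cite{auddy} treat private linear regression. Storage bounds are commonly derived from communication bounds \cite{ams,dagan}.

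In a different model, Abelson \cite{abelson} and Luo and Tsitsiklis \cite{luo} use ranks of derivative matrices to count the smooth real-valued messages needed for exact computation. Our invariant $r$ is of this kind. Their arguments do not cover bits, approximation or statistical risk.

\subsection{Research Gaps and Our Contributions}
\noindent
We know of no result that determines the uplink cost of learning from the architecture of the model, or that shows splitting to be optimal. We provide the following.
\begin{itemize}
\item Theorem~\ref{thm:law} expresses the trade-off among uplink, storage and accuracy through one function $r$, which can be computed from matrix ranks. The converse holds for all analytic models. For all polynomial models, a split protocol matches it up to logarithmic factors.
\item Theorem~\ref{thm:cut} identifies $r$ with the minimum of \eqref{eq:cost} for fully connected networks. The constants do not depend on the depth or the widths.
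\item Corollary~\ref{cor:tiers} gives the thresholds for both links of a two-tier hierarchy.
\end{itemize}

\section{System Model and Preliminaries}

\subsection{Network Model}
\noindent
An ES serves $U$ clients. Each client has $t$ inputs, and the ES has their labels. All $Ut$ labeled samples are independent and identically distributed. A client reads its inputs in order, in at most $\kappa$ passes, and keeps $S$ bits of state between consecutive inputs. We allow $S=\infty$.

The ES has unlimited storage and a random seed. Using everything it has seen, it repeatedly chooses a client and one of two commands.
\begin{itemize}
\item \emph{Query.} The client uploads one bit. This bit is a function, chosen by the ES, of the current input and the state.
\item \emph{Advance.} The client replaces its state by a function, chosen by the ES, of the current input and the state. It then moves to its next input.
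\end{itemize}
Finally the ES outputs a predictor. The expected number of uploaded bits must be at most $Ub$.

Because the ES chooses the functions, the downlink and all computation are free. With enough storage, the model contains FL, SFL and the algorithm of \cite{pervej}, for any number of rounds. We write
\begin{equation}\label{eq:mtau}
m=\min\{b,\kappa S\},\qquad \tau=tm/b\le t .
\end{equation}
Throughout, $|\cdot|$ is the Euclidean norm, and $C$ denotes absolute constants that may change from line to line.

\subsection{Preliminaries: Statistical Efficiency}
\noindent
A model $f(x;w)$ has input $x\in\R^{n_0}$ and weights $w\in\R^Z$. The label $y\in\{0,1\}$ equals $1$ with probability $p_w(x)=1/(1+e^{-f(x;w)})$. Fix reference weights $w^*$ and let $g(x)=\nabla_w f(x;w^*)$.

A \emph{task} consists of a finitely supported input law $P$ and a subspace $V\subset\R^Z$ of directions to be learned. Let $D=\dim V\ge1$. We require $f(x;\cdot)$ to be smooth near $w^*$ on the support of $P$. For ReLU networks, we take this to mean that no pre-activation is zero there. We also require the Fisher information at $w^*$ to be nonsingular on $V$.

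Choose a basis matrix $B$ of $V$ for which the score
\[
\varphi(x,y)=(y-p_{w^*}(x))\,B^{\top}g(x)
\]
has identity covariance at $w^*$. The \emph{leverage} of the task is the maximum of $|\varphi|$ over the support. It will enter only through its logarithm.

The true weights are $w^*+v$, where $v\in V$ is unknown and $|v|\le\rho$. A protocol may depend on $w^*$, $P$, $V$ and $\rho$. Let $\mathcal R(U,\rho)$ be the minimax expected excess cross-entropy over all protocols. With centralized data, the classical asymptotic value is $D/(2Ut)$. We therefore define
\begin{equation}
\eff=\min\Big\{1,\ \lim_{\rho\downarrow0}\ \liminf_{U\to\infty}\frac{D}{2Ut\,\mathcal R(U,\rho)}\Big\}.
\end{equation}
An efficiency of $1/10$ means that ten times as many clients are needed to reach the centralized accuracy.

\subsection{Preliminaries: Gradient Dimension}
\noindent
For an analytic model, let
\begin{align}
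T_x&=\operatorname{span}\{g(x),\partial_1g(x),\dots,\partial_{n_0}g(x)\}\subset\R^Z,\nonumber\\
r_k&=\max_{x_1,\dots,x_k}\dim(T_{x_1}+\dots+T_{x_k}),
\end{align}
where $\partial_i$ differentiates in the $i$th input coordinate. Put $r_0=0$ and $\delta_k=r_{k+1}-r_k$. Let $r(s)$, $s\ge0$, be the piecewise linear interpolation of $r_k$.

The number $r_k$ is the generic rank of the map $(c_i,x_i)_{i\le k}\mapsto\sum_ic_ig(x_i)$. It is thus the dimension of the set of $k$-sample gradients with arbitrary residuals $c_i$. This is Terracini's description of the dimension of a secant variety \cite{zak}.

\section{Split FL at a General Cut}\label{sec:protocol}

\subsection{Cuts}
\noindent
Let $\cA\subset\R^Z$ be a subspace of dimension at most $z$. Choose $B=[B_0\ B_1]$ so that the columns of $B_1$ span $V\cap\cA^\perp$, and split $\varphi=(\varphi^0,\varphi^1)$ accordingly. Then $\varphi^0$ has $D_0\le z$ coordinates.

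We call $\cA$ a \emph{cut of size $(z,n)$ at word length $\omega$} if all values of $\varphi^1$ lie within distance $1/4$ of a codebook with at most $2^{\omega n}$ elements. We use two kinds of cuts.
\begin{itemize}
\item In a \emph{layer cut}, $\cA$ is the space of client-side weights. Then $\varphi^1$ is a function of the label and the cut activations.
\item In an \emph{intrinsic cut}, $\cA=T_{x_1}+\dots+T_{x_k}$ for generic points $x_i$. Projection along such a space is the tangential projection of algebraic geometry \cite{zak}. For polynomial models, Lemma~\ref{lem:cover} shows that this cut has size $(r_k,\delta_k)$.
\end{itemize}

\subsection{Proposed Protocol}
\noindent
Fix a cut and a sampling rate $q\in(0,1]$. Write the true weights as $w^*+B\theta$.

\subsubsection{\textbf{Step 1 - Quantization}}
Round $\varphi^0$ coordinatewise to multiples of $1/(2\sqrt Z)$, and replace $\varphi^1$ by its nearest codeword. Call the result $\tilde\varphi$. Let $M(\theta)=\E_\theta\tilde\varphi$, with parts $M^0$ and $M^1$.

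\subsubsection{\textbf{Step 2 - Per-Sample Upload}}
The ES requests the codeword of each sample independently with probability $q$.

\subsubsection{\textbf{Step 3 - Aggregated Upload}}
For each client, the ES draws a uniformly random subset of the $D_0$ coordinates. Its size is $\lfloor qD_0\rfloor$ or $\lceil qD_0\rceil$, with mean $qD_0$. These coordinates are divided evenly among the $\kappa$ passes. In each pass, the client sums the assigned coordinates of $\tilde\varphi^0$ over its samples and uploads the sums.

\subsubsection{\textbf{Step 4 - Edge Aggregation}}
The ES adds the codewords and divides by $qUt$ to get $\hat M^1$. From each uploaded sum it subtracts the corresponding coordinate of $tM^0(0)$. It adds the results over clients, divides by $qUt$ and adds $M^0(0)$ to get $\hat M^0$.

\subsubsection{\textbf{Step 5 - Model Update}}
The ES outputs the model at a point $\hat\theta$ that minimizes $|M(\theta)-\hat M|$ over $|B\theta|\le\rho$.

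\begin{Remark}[Relation to ordinary SFL]
For a layer cut and $q=1$, these steps deliver the batch gradient up to rounding. One forward and backward pass of SFL does the same. Intrinsic cuts and rates $q<1$ may require more client computation than SFL, which our model does not charge for.
\end{Remark}

\section{Theoretical Analysis}

\subsection{Assumptions}
\begin{Assumption}[Ranges]\label{as:range}
We have $b\ge1$ and $S\ge1$. Tasks have leverage at most $\mu$, where $\mu\ge3\sqrt Z$.
\end{Assumption}
This assumption is always in force. We write $\eff^*$ for the infimum of $\eff$ over all such tasks at $w^*$.

\begin{Assumption}[Analytic model]\label{as:model}
The function $f$ is real-analytic on $\R^{n_0}\times\R^Z$, the gradient $g$ is not identically zero, and $f(x;w^*)=0$ for some $x$.
\end{Assumption}
The last condition holds whenever the classifier predicts both labels. Analytic activations, convolutions, skip connections and softmax attention are all allowed.

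\begin{Assumption}[Fully connected network]\label{as:mlp}
The model is $f=a^\top h_L$, where $h_0=x$ and $h_\ell=\sigma(W_\ell h_{\ell-1}+\beta_\ell)\in\R^{n_\ell}$. All widths $n_0,\dots,n_L$ are at least $16$. The head $a$ is frozen, has no zero entry, and has entries of both signs.
\end{Assumption}
A Gaussian head qualifies with probability $1-2^{1-n_L}$.

\subsection{The Optimal Trade-off}
\begin{Theorem}\label{thm:law}
Let Assumption~\ref{as:model} hold, and put
\[
\cE=\min\{1,\ m/r(\tau)\}.
\]
\begin{enumerate}
\item[(a)] $\eff^*\le C\,\cE\log(2/\cE)$.
\item[(b)] Suppose that $f$ is a polynomial in $x$ of degree at most $\Delta$, where $\Delta\ge1$. Let $\omega=\log_2(2\Delta Zt\mu)$ and $S\ge C\omega$. Then $\eff^*\ge\cE/(C\omega)$, and the protocol of Section~\ref{sec:protocol} attains this bound at an intrinsic cut.
\end{enumerate}
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:law}.
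\end{proof}

\begin{Remark}
If storage does not bind, then $\cE=\min\{1,b/r(t)\}$. If it does, then $\tau$ is the number of samples over which the uplink budget accumulates to $\kappa S$ bits. In both cases it suffices to aggregate one fixed subspace of the gradient and to send the rest sample by sample. Interaction and joint coding gain at most logarithmic factors in the worst case.
\end{Remark}

\subsection{The Min-Cut Law}
\noindent
Under Assumption~\ref{as:mlp}, the first $c$ layers have $Z_{\le c}=\sum_{\ell\le c}n_\ell(n_{\ell-1}+1)$ parameters. Define
\begin{align}
\Phi(s)&=\min\Big\{Z,\ \min_{0\le c<L}\,(Z_{\le c}+s\,n_c)\Big\},\\
\cE_{\rm cut}&=\min\{1,\ m/\Phi(\tau)\}.\nonumber
\end{align}
The term $Z$ corresponds to FL, the cut $c=0$ to uploading the inputs, and the other cuts to SFL.

Call $\sigma$ a \emph{smooth rectifier} if it is real-analytic and $\sigma(\lambda u)/\lambda\to\max\{u,0\}$ as $\lambda\to\infty$, with two derivatives, uniformly on compact subsets of $\R\setminus\{0\}$. Softplus, GELU and SiLU are smooth rectifiers.

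\begin{Theorem}\label{thm:cut}
Let Assumption~\ref{as:mlp} hold.
\begin{enumerate}
\item[(a)] If $\sigma$ is a smooth rectifier, then for Lebesgue-almost every $w^*$,
\[
\Phi(s)/120\le r(s)\le2\Phi(s)\quad\text{for all }s>0 .
\]
If $f(\cdot;w^*)$ also has a zero, then $\eff^*\le C\,\cE_{\rm cut}\log(2/\cE_{\rm cut})$.
\item[(b)] If $\sigma$ is the ReLU, there are weights and a task with $\eff\le C\,\cE_{\rm cut}\log(2/\cE_{\rm cut})$. On this task, the activations of layers $0,\dots,L-1$ are integers of $O(\log Z)$ bits.
\item[(c)] Let $\omega\ge\log_2(2Zt\mu)$ and $S\ge C\omega$. A layer cut that attains $\Phi(\tau)$ gives $\eff\ge\cE_{\rm cut}/(C\omega)$ in each of two cases:
\begin{itemize}
\item for any $\sigma$, on every task where the label and the $\omega$-bit roundings of the cut activations determine $\varphi^1$ to within $1/4$;
\item for the ReLU, on every task, if $\omega\ge L\log_2Z$.
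\end{itemize}
\end{enumerate}
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:cut}.
\end{proof}

\begin{Remark}[Choice of the cut layer]
Since $m/\tau=b/t$, we have $\cE_{\rm cut}=\Omega(1)$ exactly when some cut $c$ satisfies
\[
Z_{\le c}+t\,n_c=O(b)\quad\text{and}\quad Z_{\le c}=O(\kappa S),
\]
where the term $t\,n_c$ is dropped for $c=L$. Up to the word length, if no cut fits both budgets, then no protocol has constant efficiency on all tasks.
\end{Remark}

\subsection{Hierarchical Networks}
\noindent
Now let each ES serve $G$ clients and send on average $b'$ bits to a central server, which outputs the predictor. The number of cells tends to infinity.

\begin{Corollary}\label{cor:tiers}
Let Assumption~\ref{as:model} hold, and put $\cE'=\min\{\cE,\,b'/r(Gt)\}$. Then $\eff^*\le C\cE'\log(2/\cE')$.

Conversely, let $f$ have degree at most $\Delta$ in $x$, and put $\omega=\log_2(2\Delta ZGt\mu)$. If $S\ge C\omega$, $m\ge C\omega\,r(\tau)$ and $b'\ge C\omega\,r(Gt)$, then $\eff^*\ge1/216$.
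\end{Corollary}
\begin{proof}
See Appendix~\ref{app:tiers}.
\end{proof}

\section{Examples and Discussions}

\subsection{Examples}
\noindent
For a linear model, $r(s)=n_0\min\{s,1\}$. With ample storage this gives $\cE=\min\{1,b/n_0\}$ for every $t$, the scaling known from distributed mean estimation \cite{zhang,braverman}.

For the quadratic model $f=x^\top Wx$, the sum $T_{x_1}+\dots+T_{x_k}$ consists of the symmetric forms that vanish on the orthogonal complement of the $x_i$. Hence $r_k=kn_0-\binom k2$ for $k\le n_0$. The required uplink grows linearly in $t$ until it reaches the order of the model size.

For a rectifier network with widths $(n^2,n,n^2,n^2)$ and $t=n^{3/2}$, uploading the inputs costs $n^{7/2}$ words and FL costs order $n^4$. The cut at the narrow layer costs order $n^3$. By Theorem~\ref{thm:cut}, constant efficiency requires $\Omega(n^3)$ bits per client. If $\kappa S=n^2$, that cut does not fit, and the requirement rises to $\Omega(n^{7/2})$.

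Layer cuts are not optimal for every activation. With the identity activation, $g$ is affine in $x$, so $r\le n_0+1$ whatever the hidden widths are.

\subsection{Scope}
\noindent
The results are local, asymptotic in $U$, and worst-case over tasks. A particular dataset may be cheaper. The hard tasks for general analytic models use tight clusters of inputs and may be poorly conditioned.

The ReLU task in Theorem~\ref{thm:cut}(b) is well conditioned. Its subspace $V$ contains at least three quarters of all locally identifiable directions, so the bound also applies when every weight is trained (Remark~\ref{rem:all}).

The converse carries over to any model of heterogeneous clients that includes identical ones. We prove achievability only for identical clients. For non-polynomial analytic models, we prove it only for layer cuts. We impose no privacy constraint.

\section{Conclusions}
\noindent
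For polynomial models, the dimension of the set of batch gradients determines the uplink and storage needed for learning, and a split protocol attains the limit up to logarithmic factors. For fully connected rectifier networks, the limit is the familiar cost of SFL at its best cut. Computing $r$ for convolutional and attention architectures would give, through Theorem~\ref{thm:law}(a), explicit lower bounds for those models.

\begin{thebibliography}{99}
\bibitem{mcmahan} H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' AISTATS, 2017.
\bibitem{vepakomma} P.~Vepakomma, O.~Gupta, T.~Swedish, and R.~Raskar, ``Split learning for health: Distributed deep learning without sharing raw patient data,'' arXiv:1812.00564.
\bibitem{thapa} C.~Thapa, M.~A.~P. Chamikara, S.~Camtepe, and L.~Sun, ``SplitFed: When federated learning meets split learning,'' AAAI, 2022.
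\bibitem{pervej} M.~F. Pervej and A.~F. Molisch, ``Personalized hierarchical split federated learning in wireless networks,'' arXiv:2411.06042.
\bibitem{singh} A.~Singh, P.~Vepakomma, O.~Gupta, and R.~Raskar, ``Detailed comparison of communication efficiency of split learning and federated learning,'' arXiv:1909.09145.
\bibitem{lin} Z.~Lin \textit{et al.}, ``Efficient parallel split learning over resource-constrained wireless edge networks,'' \emph{IEEE Trans. Mobile Comput.}, 2024.
\bibitem{cutgen} ``How cut layers and protocols shape the generalization of split learning,'' arXiv:2612.36372.
\bibitem{zhang} Y.~Zhang, J.~Duchi, M.~Jordan, and M.~Wainwright, ``Information-theoretic lower bounds for distributed statistical estimation with communication constraints,'' NeurIPS, 2013.
\bibitem{braverman} M.~Braverman, A.~Garg, T.~Ma, H.~Nguyen, and D.~Woodruff, ``Communication lower bounds for statistical estimation problems via a distributed data processing inequality,'' STOC, 2016.
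\bibitem{acharya} J.~Acharya, C.~Canonne, Y.~Liu, Z.~Sun, and H.~Tyagi, ``Distributed estimation with multiple samples per user: Sharp rates and phase transition,'' NeurIPS, 2021.
\bibitem{zhu} Y.~Zhu and J.~Lafferty, ``Distributed nonparametric regression under communication constraints,'' arXiv:1803.01302.
\bibitem{yuan} D.~Yuan, T.~Guo, and Z.~Huang, ``Distributed nonparametric estimation: From sparse to dense samples per terminal,'' ICML, 2025.
\bibitem{bho} L.~P. Barnes, Y.~Han, and A.~\"Ozg\"ur, ``Lower bounds for learning distributions under communication constraints via Fisher information,'' arXiv:1902.02890.
\bibitem{bo} L.~P. Barnes and A.~\"Ozg\"ur, ``Fisher information and mutual information constraints,'' ISIT, 2021.
\bibitem{hadar} U.~Hadar, J.~Liu, Y.~Polyanskiy, and O.~Shayevitz, ``Communication complexity of estimating correlations,'' arXiv:1901.09100.
\bibitem{auddy} A.~Auddy, T.~T. Cai, and A.~Chakraborty, ``Interaction and minimax rates in differentially private vertical federated linear regression,'' arXiv:2612.06230.
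\bibitem{ams} N.~Alon, Y.~Matias, and M.~Szegedy, ``The space complexity of approximating the frequency moments,'' STOC, 1996.
\bibitem{dagan} Y.~Dagan and O.~Shamir, ``Detecting correlations with little memory and communication,'' COLT, 2018.
\bibitem{abelson} H.~Abelson, ``Lower bounds on information transfer in distributed computations,'' \emph{J. ACM}, 1980.
\bibitem{luo} Z.-Q. Luo and J.~N. Tsitsiklis, ``Data fusion with minimal communication,'' \emph{IEEE Trans. Inf. Theory}, 1994.
\bibitem{zak} F.~L. Zak, \emph{Tangents and Secants of Algebraic Varieties}. AMS, 1993.
\bibitem{mumford} D.~Mumford, \emph{Algebraic Geometry I: Complex Projective Varieties}. Springer, 1976.
\bibitem{gj} P.~Goldberg and M.~Jerrum, ``Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers,'' \emph{Machine Learning}, 1995.
\bibitem{gl} R.~Gill and B.~Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, 1995.
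\end{thebibliography}

\onecolumn
\appendices

\section{Analysis of the Optimal Trade-off}\label{app:law}

\subsection{Lookup Tasks}
\noindent
The converse finds the following problem inside the given model. An \emph{$(N,d,\gamma)$-lookup task} has inputs $x_{\alpha,\xi}$. The \emph{address} $\alpha\in\{1,\dots,N\}$ and the \emph{payload} $\xi\in\{\pm1\}^d$ are independent and uniform. The subspace $V$ has linear coordinates $\theta=(\theta_\alpha)\in(\R^d)^N$, and at $\theta=0$,
\begin{equation}\label{eq:lookup}
|f(x_{\alpha,\xi})|<\gamma,\qquad |\nabla_\theta f(x_{\alpha,\xi})-e_\alpha\otimes\xi|<\gamma\qquad\text{for all }\alpha,\xi .
\end{equation}
Thus $f\approx\langle\theta_\alpha,\xi\rangle$. We always take $\gamma\le1/(4\sqrt N)$. Then $p_w(1-p_w)\ge1/5$, and the Fisher information in $\theta$ is at least $\frac15(N^{-1/2}-\gamma)^2I\succeq I/(9N)$. The score in $\theta$ has norm at most $(\frac12+\frac\gamma4)(\sqrt d+\gamma)\le\sqrt d$. So the task is valid, and its leverage is at most $3\sqrt{Nd}\le3\sqrt Z$.

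\subsection{Proof of Theorem~\ref{thm:law}}
\begin{proof}
We use Lemmas~\ref{lem:r}--\ref{lem:lookup}, which are proved below.

\emph{Part (b).} Let $k=\lfloor\tau\rfloor$. Since $r$ is nondecreasing and concave with $r(0)=0$, we have $r_k\le r(\tau)$ and $\tau\delta_k\le r(\tau)$. Lemma~\ref{lem:cover} gives a cut of size $(r_k,\delta_k)$ at word length $C\omega$. Lemma~\ref{lem:ach} then gives $\eff\ge\cE/(C\omega)$ for every task.

\emph{Part (a).} Since $\eff\le1$, we may assume $\cE\le1/8$. Then $r(\tau)=m/\cE\ge8$. Let $k\ge1$ be the smallest integer with $r_k\ge r(\tau)/2$. Concavity gives $r(\tau)\le r_{k-1}+\tau\delta_{k-1}$, so $\tau\delta_{k-1}>r(\tau)/2$. Put
\[
d=\max\{1,\delta_{k-1}-1\},\qquad N=\sum_{j=0}^{k-1}\Big\lfloor\frac{\delta_j-1}{d}\Big\rfloor .
\]
If $\delta_j>d$, then $d\lfloor(\delta_j-1)/d\rfloor\ge\delta_j/2$. By Lemma~\ref{lem:r}, we have $\delta_j>d$ for every $j<k$, except that $\delta_{k-1}$ may equal $1$. Hence
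\begin{equation}\label{eq:Nd}
Nd\ge\frac{r_k-1}{2}\ge\frac{r(\tau)}8,\qquad \tau d\ge\frac{\tau\delta_{k-1}}2\ge\frac{r(\tau)}4 .
\end{equation}

We now build an $(N,d,\gamma)$-lookup task for any small $\gamma>0$. The set $\{x:|f(x;w^*)|<\gamma\}$ is open and nonempty. Choose $x_1,\dots,x_k$ in it with the properties in Lemma~\ref{lem:r}(i). For each $j$, the vector $g(x_j)$ and some $\delta_{j-1}-1$ of the vectors $\partial_ig(x_j)$ form a basis of $\cA_j/\cA_{j-1}$. Together these $r_k$ vectors are linearly independent.

At each $x_j$, form $\lfloor(\delta_{j-1}-1)/d\rfloor$ disjoint groups of $d$ selected input coordinates. There are $N$ groups in total, and they are the addresses. Address $\alpha$ has a base point $x_{j(\alpha)}$ and an $n_0\times d$ matrix $Q_\alpha$ whose columns are its coordinate vectors. By linear independence, there is an injective linear map $\theta\mapsto v(\theta)\in\R^Z$ with
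\[
\langle v(\theta),g(x_j)\rangle=0\quad\text{for all }j,\qquad Q_\alpha^\top\nabla_x\langle v(\theta),g(x)\rangle\big|_{x=x_{j(\alpha)}}=\theta_\alpha\quad\text{for all }\alpha .
\]
For $\eta>0$, take the inputs $x_{\alpha,\xi}=x_{j(\alpha)}+\eta Q_\alpha\xi$ and the weights $w^*+v(\theta)/\eta$. By Taylor's theorem in $x$, the derivative of $f(x_{\alpha,\xi})$ at $0$ in the direction $\theta$ is
\[
\eta^{-1}\langle v(\theta),g(x_{\alpha,\xi})\rangle=\langle\theta_\alpha,\xi\rangle+O(\eta|\theta|).
\]
So \eqref{eq:lookup} holds for small $\eta$.

By \eqref{eq:Nd}, $m/(Nd)\le8\cE$ and $b/(td)=m/(\tau d)\le4\cE$. Lemma~\ref{lem:lookup} with $\varepsilon=8\cE$ completes the proof.
\end{proof}

\begin{Lemma}\label{lem:r}
Let $g$ be analytic, and write $\cA_j=T_{x_1}+\dots+T_{x_j}$.
\begin{enumerate}
\item[(i)] For an open dense set of $(x_1,\dots,x_k)$, every $j\le k$ satisfies $\dim\cA_j=r_j$, and $g(x_j)\notin\cA_{j-1}$ if $\delta_{j-1}>0$.
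\item[(ii)] The sequence $\delta_j$ is nonincreasing, so $r$ is concave.
\item[(iii)] If $\delta_j=1$, then $\delta_{j+1}=0$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(i) An analytic matrix function on a Euclidean space has maximal rank on an open dense set. Apply this to the vectors that span $\cA_j$ and to those that span $\cA_{j-1}+\R g(x_j)$. Suppose that the second maximal rank is $r_{j-1}$. Then some $\cA_{j-1}$ contains every $g(x)$. It therefore contains every $T_x$, and $\delta_{j-1}=0$.

(ii) Choose $x_1,\dots,x_{j+1}$ so that every subfamily has maximal rank. Then $\delta_j$ is the dimension of $T_{x_{j+1}}$ modulo $\cA_j$, and $\delta_{j-1}$ is its dimension modulo the smaller space $\cA_{j-1}$.

(iii) Fix $\cA_j$ of dimension $r_j$, and let $\bar g$ be the projection of $g$ onto $\cA_j^\perp$. At every point, $\bar g$ and its partial derivatives span at most a line. On a ball where $\bar g\ne0$, its direction is therefore constant. By analyticity, $\bar g$ lies in one fixed line everywhere. So all $T_x$ lie in one space of dimension $r_j+1$.
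\end{proof}

\begin{Lemma}\label{lem:ach}
Let $\omega\ge\log_2(2Zt\mu)$ and $S\ge C\omega$. If a task has a cut of size $(z,n)$ at word length $\omega$, then $\eff\ge q/216$, where
\[
q=\min\Big\{1,\frac{m}{C\omega(z+\tau n)}\Big\}.
\]
\end{Lemma}
\begin{proof}
\emph{Budgets.} In grid units, each sum in Step~3 is an integer of absolute value at most $t(2\mu\sqrt Z+1)$. It takes $O(\omega)$ bits. A client therefore stores $O(\omega(qz/\kappa+1))$ bits and uploads $O(\omega q(z+tn))$ bits on average. We have $\omega qz\le m/C$ and $\omega qtn\le mt/(C\tau)=b/C$. Both budgets hold when $C$ is large enough.

\emph{Moment error.} The estimate $\hat M$ is unbiased for $M(\theta)$. By independence across samples and clients,
\[
\E_\theta|\hat M-M(\theta)|^2\le\frac{\E_\theta|\tilde\varphi|^2+t\,|M(\theta)-M(0)|^2}{qUt}.
\]
Since $|\tilde\varphi-\varphi|\le1/2$, we have $\E_0|\tilde\varphi|^2\le(\sqrt D+1/2)^2\le9D/4$. For small $\rho$, the right side is thus at most $3D/(qUt)$.

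\emph{Risk.} The Jacobian of $M$ at $0$ is $\E_0[\tilde\varphi\varphi^\top]=I+\E_0[(\tilde\varphi-\varphi)\varphi^\top]$. The last matrix has operator norm at most $1/2$. For small $\rho$, it follows that $|M(\theta)-M(\theta')|\ge|\theta-\theta'|/3$ on the convex set $|B\theta|\le\rho$. Step~5 then gives $|\hat\theta-\theta|\le6|\hat M-M(\theta)|$.

The Fisher information at $0$ is $I$, so for small $\rho$ the excess cross-entropy is at most $|\hat\theta-\theta|^2$. Hence $\mathcal R(U,\rho)\le108D/(qUt)$.
\end{proof}

\begin{Lemma}\label{lem:cover}
In the setting of Theorem~\ref{thm:law}(b), let $\cA=T_{x_1}+\dots+T_{x_k}$ have dimension $r_k$. For every task, $\cA$ is a cut of size $(r_k,\delta_k)$ at word length $C\omega$. The same holds with accuracy $1/8$ in place of $1/4$.
\end{Lemma}
\begin{proof}
Every value of $\varphi^1$ has norm at most $\mu$ and lies in the image of $F(c,x)=c\,B_1^\top g(x)$. This map is polynomial of degree at most $\Delta+1$. The columns of its Jacobian lie in $B_1^\top T_x$. Since $B_1^\top\cA=0$ and $\dim(\cA+T_x)\le r_{k+1}$, the maximal rank $n$ of the Jacobian is at most $\delta_k$. If $n=0$, then $F=0$ and one codeword suffices.

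Otherwise, choose a real affine $n$-plane $\Lambda$ on which $F$ has rank $n$ at some point. We use two standard facts \cite{mumford}. The Zariski closure of the image of a complex polynomial map is irreducible, with dimension equal to the generic rank of the map. Also, the image is dense in that closure for the Euclidean topology.

By the first fact, $F(\mathbb C^{1+n_0})$ and $F(\Lambda_{\mathbb C})$ have the same Zariski closure. By the second, every real value of $F$ is a limit of values of $H=\operatorname{Re}F|_{\Lambda_{\mathbb C}}$. The map $H$ is a real polynomial map of degree at most $\Delta+1$ in only $2n$ variables.

Take a grid of spacing $1/(16\sqrt Z)$ that covers $[-\mu-1,\mu+1]$. Consider the polynomials $H_i-s$, for all coordinates $i$ and grid values $s$. Their number $A$ satisfies $2n\le A\le C\mu Z^{3/2}$. By Warren's bound in the form of \cite{gj}, a family of $A\ge p$ polynomials of degree at most $\Delta'$ in $p$ real variables has at most $(8e\Delta'A/p)^p$ sign patterns in $\{-,0,+\}^A$. Here this is at most $2^{C\omega n}$.

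Two values of $H$ of norm at most $\mu+1$ with the same pattern are within $1/16$ of each other. Keep one such value for each pattern that occurs. Every value of $\varphi^1$ is within $1/8$ of this codebook.
\end{proof}

\begin{Lemma}\label{lem:lookup}
Let $\max\{m/(Nd),\,b/(td)\}\le\varepsilon\le1$ and $16\gamma^2\le\min\{\varepsilon,1/N\}$. Every $(N,d,\gamma)$-lookup task has $\eff\le C\varepsilon\log(2/\varepsilon)$.
\end{Lemma}
\begin{proof}
Step~1 adapts the storage reduction of \cite{ams,dagan}, and Steps~3 and~4 use the Fisher information method of \cite{bho,bo}. Revealing the addresses and removing crowded samples is what gives the sharp dependence on the number of samples.

Fix $\rho>0$. Choose $\rho'>0$ so that the cube $\|\theta\|_\infty\le\rho'$ lies in the $\rho$-ball and \eqref{eq:lookup} holds throughout the cube. Fix a protocol and a point $\theta$ of the cube.

\emph{Step 1: reduction to blocks.} Divide the samples of each client into $\lceil t/\lceil\tau\rceil\rceil\le2t/\tau$ consecutive blocks of length at most $\lceil\tau\rceil$. If $m=b$, each client has one block, and we leave the protocol unchanged. Otherwise $m=\kappa S$, and we make a client upload its state whenever it leaves a block. This adds at most $\kappa S\cdot2t/\tau=2b$ bits per client. Let $\Pi$ be the resulting string of uploaded bits.

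Let $R$ consist of the seed, all labels and all addresses. The output is a function of $(R,\Pi)$. Given $R$, the possible strings $\Pi$ form a prefix-free set, so $H(\Pi\mid R)\le3Ub$.

Given $R$, the payloads are independent. Each bit of $\Pi$ is a function of $R$, the earlier bits and the payloads of one block. That block is determined by $R$ and the earlier bits. By induction, each value of $\Pi$ corresponds to a product set over the blocks. So the blocks remain independent given $(R,\Pi)$.

\emph{Step 2: decomposition of the score.} Sample $i$ has score $s_i=(y_i-p_\theta(x_i))\nabla_\theta f(x_i)$. The Fisher information $J(\theta)$ of $(R,\Pi)$ satisfies
\[
\operatorname{tr}J(\theta)=\E\,\Big|\E\Big[\sum_is_i\,\Big|\,R,\Pi\Big]\Big|^2 .
\]
Since $|p_\theta-1/2|\le\gamma/4$, the law of $\xi_i$ given $R$ has a density with respect to the uniform law that is at most $2$ and is within $C\gamma$ of $1$. Put
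\[
s_i'=(y_i-\tfrac12)\,e_{\alpha_i}\otimes\big(\xi_i-\E[\xi_i\mid\alpha_i,y_i]\big).
\]
The differences $s_i-s_i'$ are independent, have mean zero, and have norm at most $C\gamma\sqrt d$. Their sum has second moment at most $C\varepsilon dUt$.

Let $K=2\lceil\tau\rceil/N+\log(2/\varepsilon)$. Call a sample \emph{crowded} if at least $K$ other samples in its block share its address. This event is determined by $R$. By the exponential Markov inequality, its probability is at most $\exp((e-1)\lceil\tau\rceil/N-K)\le\varepsilon$. Given $R$, the $s_i'$ are independent and centered, with second moments at most $d/4$. So the sum of $s_i'$ over crowded samples has second moment at most $\varepsilon dUt/4$.

Let $Y_j$ be the sum of $s_i'$ over the uncrowded samples of block $j$, and let $\bar Y_j=\E[Y_j\mid R,\Pi]$. Conditional expectation contracts second moments, so
\begin{equation}\label{eq:J1}
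\operatorname{tr}J(\theta)\le3\,\E\Big|\sum_j\bar Y_j\Big|^2+C\varepsilon dUt .
\end{equation}

\emph{Step 3: information per bit.} For $j\ne j'$, we have $\E\langle\bar Y_j,\bar Y_{j'}\rangle=\E\langle Y_j,Y_{j'}\rangle=0$. The first equality uses independence given $(R,\Pi)$. The second uses independence and centering given $R$.

A vector $\xi$ with density at most $2$ on the cube $\{\pm1\}^d$ satisfies $\Pr(|\langle u,\xi\rangle|>s)\le4e^{-s^2/(2|u|^2)}$. Hence $\E e^{\langle u,\xi-\E\xi\rangle}\le e^{C|u|^2}$. Each address occurs at most $K+1$ times in $Y_j$, and $K\ge\log2$. Therefore
\[
\E\big[e^{\langle u,Y_j\rangle}\mid R\big]\le e^{CK|u|^2}\qquad\text{for all }u\in\R^{Nd}.
\]
Let $\Xi_j$ be the payloads of block $j$. Let $\mathsf{KL}_j$ be the relative entropy of their law given $(R,\Pi)$ with respect to their law given $R$. The Donsker--Varadhan inequality gives $\langle u,\bar Y_j\rangle\le\mathsf{KL}_j+CK|u|^2$ for all $u$. Optimizing over $u$ and averaging gives $\E|\bar Y_j|^2\le CK\,I(\Xi_j;\Pi\mid R)$.

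Because the $\Xi_j$ are independent given $R$, we have $\sum_jI(\Xi_j;\Pi\mid R)\le H(\Pi\mid R)\le3Ub$. Using $b\tau=tm$,
\[
Kb\le\frac{2tm}N+2b+b\log\frac2\varepsilon\le C\,td\,\varepsilon\log\frac2\varepsilon .
\]
Together with \eqref{eq:J1}, this gives
\begin{equation}\label{eq:J2}
\operatorname{tr}J(\theta)\le C\,Ut\,d\,\varepsilon\log(2/\varepsilon)\qquad\text{whenever }\|\theta\|_\infty\le\rho'.
\end{equation}

\emph{Step 4: risk.} Given the output predictor $\hat p$, let $\hat\theta$ minimize $\|p_{\hat\theta}-\hat p\|_{L^2(P)}$ over $\|\hat\theta\|_\infty\le\rho'$. By Pinsker's inequality and \eqref{eq:lookup}, the excess cross-entropy is at least
\[
2\|\hat p-p_\theta\|^2\ge\tfrac12\|p_{\hat\theta}-p_\theta\|^2\ge\tfrac1{50}(N^{-1/2}-\gamma)^2|\hat\theta-\theta|^2\ge\frac{|\hat\theta-\theta|^2}{CN}.
\]
Given the seed, the data have a finite sample space with smooth positive probabilities. The van Trees inequality \cite{gl}, in the form of \cite[eq.~(8)]{bho}, therefore applies with $D=Nd$:
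\[
\sup_\theta\E_\theta|\hat\theta-\theta|^2\ge\frac{D^2}{\sup_\theta\operatorname{tr}J(\theta)+\pi^2D/\rho'^2}.
\]
With \eqref{eq:J2}, we obtain $\liminf_{U}Ut\,\mathcal R(U,\rho)\ge D/(C\varepsilon\log(2/\varepsilon))$ for every $\rho>0$.
\end{proof}

\section{Analysis of the Min-Cut Law}\label{app:cut}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
For $s>0$, let $k$ be the smallest index with $Z_{\le k}\ge\Phi(s)/2$. Then $1\le k\le L$. Every $c<k$ satisfies $sn_c\ge\Phi(s)-Z_{\le c}>\Phi(s)/2$. The numbers $N$ and $d$ given by Lemma~\ref{lem:table} below for this $k$ therefore satisfy
\begin{equation}\label{eq:cutNd}
Nd\ge\Phi(s)/120,\qquad sd\ge\Phi(s)/16 .
\end{equation}

\emph{Part (b).} Take $s=\tau$. Lemma~\ref{lem:table}, applied to the functions $\xi\mapsto\langle\theta_\alpha,\xi\rangle$, gives a task that satisfies \eqref{eq:lookup} for every $\gamma>0$. If $\cE_{\rm cut}\le1/120$, apply Lemma~\ref{lem:lookup} with $\varepsilon=120\,\cE_{\rm cut}$. Otherwise use $\eff\le1$.

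\emph{Part (a), upper bound on $r$.} The part of $g(x)$ that belongs to the layers after $c$ is a smooth function of $h_c(x)\in\R^{n_c}$. So the projection of $T_x$ onto those coordinates has dimension at most $n_c+1$. Hence $r_j\le Z_{\le c}+j(n_c+1)$. Also $r_j\le Z$. These bounds pass to the interpolation and give $r\le2\Phi$.

\emph{Part (a), lower bound on $r$.} Fix $k$ and the objects of Lemma~\ref{lem:table}. Consider the $Nd$ derivatives of $g$ at the points $x_\alpha$ along the columns of $Q_\alpha$. For the ReLU network at $w^\circ$, they are linearly independent by the last assertion of that lemma.

Replace the ReLU by $\sigma_\lambda(u)=\sigma(\lambda u)/\lambda$. These vectors involve at most two derivatives of the activation, and no ReLU pre-activation vanishes at $x_\alpha$. So they converge to their ReLU values as $\lambda\to\infty$, and they are independent for large $\lambda$.

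Multiplying $W_1$ and all biases by $\lambda$ makes the $\sigma$-network compute $\lambda$ times the $\sigma_\lambda$-network. This is an invertible linear change of the weights. Hence the Gram determinant of the $Nd$ vectors for the $\sigma$-network is nonzero at some weight vector. It is analytic in the weights, so it is nonzero almost everywhere.

Discard these null sets for $k=1,\dots,L$. At every remaining $w^*$ and for every $k$, we have $r_j\ge d\min\{j,N\}$ for all $j$. Hence $r(s)\ge d\min\{s,N\}$, and \eqref{eq:cutNd} gives $r(s)\ge\Phi(s)/120$. The bound on $\eff^*$ now follows from Theorem~\ref{thm:law}(a).

\emph{Part (c).} If $\Phi(\tau)=Z$, the cut $\cA=\R^Z$ has size $(Z,0)$. Otherwise let $c<L$ attain the minimum, and let $\cA$ be the space of weights in the first $c$ layers. In the first case of (c), the label and the rounded activations index a codebook of size $2^{\omega n_c+1}$.

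In the second case, note that $n$ affine functions on $\R^{n_c}$ have at most $(n+1)^{n_c}$ strict sign patterns. Counting layer by layer, the layers after $c$ have at most $\prod_{\ell>c}(n_\ell+1)^{n_c}\le Z^{Ln_c}$ activation patterns. For a fixed pattern, the server-side part of $g$ is affine in $h_c$. So $\varphi^1$ lies in a fixed subspace of dimension at most $n_c+1$. The ball of radius $\mu$ in that subspace has a $1/4$-net of size at most $(9\mu)^{n_c+1}$.

In both cases the cut has size $(Z_{\le c},n_c)$ at word length $C\omega$. Lemma~\ref{lem:ach} completes the proof.
\end{proof}

\begin{Lemma}\label{lem:table}
Let Assumption~\ref{as:mlp} hold with the ReLU. Let $1\le k\le L$ and $\nu=\min_{c<k}n_c$. There are integers $d\ge\nu/8$ and $N$ with $Nd\ge Z_{\le k}/60$, weights $w^\circ$, points $x_\alpha$, and $n_0\times d$ matrices $Q_\alpha$, for $\alpha\le N$, with the following properties on the inputs $x_\alpha+Q_\alpha\xi$, $\xi\in[-1,1]^d$.
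\begin{itemize}
\item No pre-activation vanishes, and $f=0$.
\item For $\xi\in\{\pm1\}^d$, the activations of layers $0,\dots,L-1$ are integers of $O(\log Z)$ bits.
\item Every family of $N$ affine functions of $\xi$ equals $\big(\langle v,g(x_\alpha+Q_\alpha\xi)\rangle\big)_{\alpha\le N}$ for some $v$ that depends linearly on the family.
\end{itemize}
\end{Lemma}
\begin{proof}
The ReLU is positively homogeneous, so we may rescale the last layer and assume that $a$ has entries $\pm1$. Replacing $f$ by $-f$ does not affect the statement, so we may assume that at least half of the entries are $+1$.

Put $d=\lfloor\nu/4\rfloor-1\ge\max\{3,\nu/8\}$. For $\ell=1,\dots,k$, choose pairwise disjoint sets $\mathcal I_\ell,\mathcal J_\ell\subset\{1,\dots,Z\}$ with
\[
|\mathcal I_\ell|=\Big\lfloor\frac{n_{\ell-1}}{4(d+1)}\Big\rfloor\ge1,\qquad |\mathcal J_\ell|=\Big\lfloor\frac{n_\ell}4\Big\rfloor .
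\]
The addresses are the pairs $\alpha=(I,J)\in\bigcup_\ell\mathcal I_\ell\times\mathcal J_\ell$. We have $d|\mathcal I_\ell|\ge3n_{\ell-1}/32$, $|\mathcal J_\ell|\ge n_\ell/5$ and $n_{\ell-1}+1\le17n_{\ell-1}/16$. Summing over $\ell$ gives $Nd\ge Z_{\le k}/60$.

We assign four roles to the neurons. Scalars are added to vectors coordinatewise.
\begin{enumerate}
\item \emph{Carriers.} Each of the layers $0,\dots,k-1$ holds the $d+4$ positive numbers $(I,I^2,J,J^2,\xi+2)$. Each hidden layer among them copies these from the previous layer.
\item \emph{Columns.} For $i\in\mathcal I_\ell$, layer $\ell-1$ has $d+1$ neurons with value $(\xi+2,1)\,\mathbf 1\{I=i\}$. In layer $0$ these are input coordinates. In a hidden layer their pre-activation is $(\xi+2,1)-4(I-i)^2$, which is affine in the previous carriers.
\item \emph{Rows.} For $j\in\mathcal J_\ell$, layer $\ell$ has one neuron with pre-activation $1-2(J-j)^2$. Its value is $\mathbf 1\{J=j\}$.
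\item \emph{Collectors.} Each hidden layer has one collector. In layer $1$ its value is $1$. In a later layer it is the previous collector plus all rows of the previous layer.
\end{enumerate}
In layer $L$, the collector and any rows are placed at head entries $+1$. One further neuron has constant value $2$ and head entry $-1$. Every other hidden neuron has pre-activation $-1$, and every other input coordinate is $0$.

A layer $\ell<k$ uses at most $(d+4)+n_\ell/4+n_\ell/4+1\le4+3n_\ell/4\le n_\ell$ neurons. A later layer needs at most $n_\ell/4+1\le n_\ell/2$ neurons for its rows and collector. So the construction fits, including at the positive head entries.

For a fixed address the input is affine in $\xi$, which defines $x_\alpha$ and $Q_\alpha$. Every pre-activation has absolute value at least $1$. Exactly one row is active, so $f=1+1-2=0$. For $\xi\in\{\pm1\}^d$, all activations are integers between $0$ and $Z^2$, and undoing the rescaling affects only layer $L$.

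Finally, let $(i,j)\in\mathcal I_\ell\times\mathcal J_\ell$. Perturb the $d+1$ weights from column $i$ to row $j$ in a direction $u$. The derivative of $f$ is $\langle u,(\xi+2,1)\rangle\,\mathbf 1\{(I,J)=(i,j)\}$. This is an arbitrary affine function of $\xi$ at the address $(i,j)$, and it is zero at all other addresses. Adding these directions proves the last assertion.
\end{proof}

\begin{Remark}\label{rem:all}
For all weights near $w^\circ$, the activation pattern depends only on the address, so $f$ is affine in $\xi$ at each address. The whole network thus has $N(d+1)\le4D/3$ locally identifiable parameters on this input law. Enlarging the parameter set cannot lower the minimax risk. Theorem~\ref{thm:cut}(b) therefore also holds when all weights are unknown and $D$ is replaced by the rank of the full Fisher information.
\end{Remark}

\section{Analysis of the Hierarchical Network}\label{app:tiers}

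\begin{proof}[Proof of Corollary~\ref{cor:tiers}]
Merging all servers into one can only help, so Theorem~\ref{thm:law}(a) applies with $\cE$. We may instead give the labels to the central server and regard each cell as one client with $Gt$ samples and unlimited storage. For $b'\ge1$, as Assumption~\ref{as:range} requires of every uplink, the same theorem applies with $\min\{1,b'/r(Gt)\}$. This proves the upper bound on $\eff^*$.

For the lower bound, take nested intrinsic cuts $\cA_{\lfloor\tau\rfloor}\subset\cA_{Gt}$ from Lemma~\ref{lem:r}(i). Choose $B$ adapted to both, and write $\varphi=(\varphi^0,\varphi^1,\varphi^2)$. Here $\varphi^0$ has at most $r_{\lfloor\tau\rfloor}$ coordinates, and $(\varphi^0,\varphi^1)$ has at most $r_{Gt}$.

Use $q=1$, and let every rounding and codebook have accuracy $1/8$. A client aggregates $\varphi^0$ as before. For each sample it uploads one codeword for $(\varphi^1,\varphi^2)$ and one for $\varphi^2$. By Lemma~\ref{lem:cover} and $\delta_{Gt}\le\delta_{\lfloor\tau\rfloor}$, this costs at most $C\omega\delta_{\lfloor\tau\rfloor}$ bits per sample. So the client budgets hold as in Lemma~\ref{lem:ach}.

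The ES rounds the $\varphi^1$ parts, sums the first two parts over its cell, and forwards these sums and the codewords for $\varphi^2$. This takes at most $C\omega(r_{Gt}+Gt\,\delta_{Gt})\le2C\omega\,r(Gt)$ bits. The central server obtains the empirical mean of a fixed function $\tilde\varphi$ with $|\tilde\varphi-\varphi|\le1/2$. The risk calculation of Lemma~\ref{lem:ach} gives $\eff\ge1/216$.
\end{proof}

\end{document}
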